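\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vr}{\mathbf{r}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\uK}{\underline{K}}
\newcommand{\abs}[1]{\lvert#1\rvert}
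\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\re}{Re}

\title{Convergence of the adaptively compressed exchange method for the nonlinear Hartree-Fock equations on bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptively compressed exchange (ACE) method solves the Hartree-Fock equations by two nested loops, of which only the outer one applies the exchange operator. Lin and Lindsey proved its convergence for generic linear matrix eigenvalue problems. We treat the nonlinear equations on a bounded domain, without discretization, assuming that each inner problem is solved exactly. The undamped iteration converges from every initial guess. Outside a set of initial guesses that is meagre and null for every nondegenerate Gaussian initialization, the limit is an Aufbau solution with a positive spectral gap and a nonnegative energy Hessian. No genericity, gap, or nondegeneracy condition is imposed on the molecule. We also bound the number of outer steps needed to reach a residual $\epsilon$ per electron by $C\epsilon^{-2}$. If the nuclear charges and the initial energy per electron are bounded, and there are no more nuclei than electrons, then $C$ is independent of the number of electrons, the geometry, and the basis set.
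\end{abstract}

\section{Introduction}\label{sec:intro}

In Hartree-Fock theory, a state of $n$ electrons is described by an orthogonal projector $P$ of rank $n$, called the density matrix. Its energy and its Fock operator are
\begin{equation}\label{eq:EH}
E(P)=\Tr(hP)+\tfrac12\Tr(J[P]P)-\tfrac12\Tr(K[P]P),\qquad H[P]=h+J[P]-K[P].
\end{equation}
Here $h$ is the one-electron Hamiltonian, $J[P]$ is the Hartree potential, and $K[P]\succeq0$ is the exchange operator. We call $P$ an \emph{Aufbau projector} of an operator if its range is spanned by eigenvectors for the lowest $n$ eigenvalues. The Hartree-Fock equations require $P$ to be an Aufbau projector of $H[P]$.

In a large basis set, such as plane waves or finite elements, most of the work goes into applying $K[P]$. The adaptively compressed exchange (ACE) method of Lin \cite{Lin2016} replaces this operator by the rank-$n$ operator
\begin{equation}\label{eq:compress}
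\uK[P]=K[P]V\,(V^*K[P]V)^{-1}\,V^*K[P],\qquad P=VV^*.
\end{equation}
An outer loop rebuilds $\uK$. An inner loop keeps $\uK$ fixed and makes the Hartree potential self-consistent. Thus
\begin{equation}\label{eq:ace}
P^{(k+1)}\ \text{ is an Aufbau projector of }\ h+J[P^{(k+1)}]-\uK[P^{(k)}].
\end{equation}
An outer step applies the exchange operator to $n$ vectors, and the inner loop does not apply it at all. This is the form in which the method is run in practice \cite{Lin2016,PanLindsey2025,Xu2025}.

Lin and Lindsey \cite{LinLindsey2019} analyzed the linear model of \eqref{eq:ace}, in which $h+J$ and $K$ are two fixed matrices. They obtained a local rate, and they proved global convergence for almost every pair of matrices and almost every initial guess. Their analysis does not cover the nonlinear iteration, and a rigorous convergence theory for nested schemes of this kind is listed as an open problem in \cite{Xu2025}. Moreover, a theorem for generic matrices cannot be applied to a given molecule, which usually has spin or spatial symmetries. The purpose of this paper is to prove convergence of the nonlinear iteration for every molecule, in the following setting.

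\begin{assumption}\label{ass:main}
The set $\Omega\subset\RR^3$ is bounded, open and nonempty. Orbitals lie in $\cV=H^1_0(\Omega;\CC^q)\subset\cH=L^2(\Omega;\CC^q)$, where $q\ge1$ is the number of spin states. We have $h=-\frac12\Delta+V_{\rm ion}$, where $V_{\rm ion}$ is a Hermitian form that is infinitesimally form-bounded with respect to $-\Delta$. The interaction $w(\vr,\vr')$ is a real symmetric positive semidefinite kernel with
\[
0<w_0\le w(\vr,\vr')\le\abs{\vr-\vr'}^{-1}.
\]
\end{assumption}

This allows point nuclei and nonlocal pseudopotentials. It allows the Coulomb kernel, with $w_0=1/\operatorname{diam}\Omega$, and the usual screened kernels. A \emph{Galerkin discretization} replaces $\cV$ by a subspace $\cV_N$ of dimension $N$, with $n<N<\infty$.

A critical point of a function is called \emph{stable} if the Hessian there is nonnegative, and \emph{nondegenerate} if the Hessian has trivial kernel. For $E$, this is the stability condition of Thouless \cite{Thouless1960}. Equation \eqref{eq:ace} may have several solutions or none, so we define the inner step through the functional
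\begin{equation}\label{eq:G}
G(R,Q)=\Tr(hR)+\tfrac12\Tr(J[R]R)-\Tr(\uK[Q]R)+\tfrac12\Tr(K[Q]Q).
\end{equation}

\begin{definition}\label{def:ace}
Let $\mf F(Q)$ be the set of density matrices $R$ that are stable critical points of $G(\cdot,Q)$ and satisfy $G(R,Q)\le G(Q,Q)$. An \emph{ACE sequence} is a sequence with $P^{(k+1)}\in\mf F(P^{(k)})$ for all $k\ge0$.
\end{definition}

The set $\mf F(Q)$ is never empty, and every sequence satisfying \eqref{eq:ace} is an ACE sequence (Lemma \ref{lem:inner}). Our global results hold however the elements of $\mf F(P^{(k)})$ are chosen.

We write $\res(P)=(1-P)H[P]P$ for the residual, projected onto $\cV_N$ in the Galerkin case, and $\norm{\cdot}_1$ for the trace norm. Distances between density matrices are measured in the energy norm $\norm{D}_{\cV}=\norm{(1-\Delta)^{1/2}D}_F$. We prove three main theorems.

\begin{theorem}[Size-independent residual bound]\label{thm:size}
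In Assumption \ref{ass:main}, let $w$ be the Coulomb kernel, and let $V_{\rm ion}$ be the potential of at most $n$ point nuclei with charges in $(0,z]$ and mutual repulsion energy $E_{\rm nn}$. Suppose that $E(P^{(0)})+E_{\rm nn}\le e_0n$, where $e_0\ge0$. Then every ACE sequence, in the continuum or in any Galerkin discretization, satisfies
\[
\sum_{k\ge1}\Big(\frac{\norm{\res(P^{(k)})}_1}{n}\Big)^2\le12\,(e_0+C_{z,q})^{3/2},
\]
where $C_{z,q}$ depends only on $z$ and $q$. In particular, the residual per electron exceeds $\epsilon$ for at most $12(e_0+C_{z,q})^{3/2}\epsilon^{-2}$ indices $k\ge1$.
\end{theorem}

\begin{theorem}[Local convergence]\label{thm:local}
Under Assumption \ref{ass:main}, let $P$ be a nondegenerate local minimizer of $E$, in the continuum or in a Galerkin discretization. Let $\lambda_*>0$ be the lowest eigenvalue of its Hessian, normalized as in \eqref{eq:lstar}. The linearization of the iteration at $P$ has spectral radius
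\[
\gamma\le\frac{\beta}{\beta+\lambda_*},\qquad \beta=\norm{K[P]}+2\sup_{\vr}\norm{P\,w(\vr,\cdot)P}.
\]
If $0<\epsilon<1-\gamma$ and $P^{(0)}$ is close enough to $P$, then \eqref{eq:ace} has exactly one solution at each step, and
$\norm{P^{(k)}-P}_{\cV}\le C(\gamma+\epsilon)^k\norm{P^{(0)}-P}_{\cV}$.
\end{theorem}

\begin{theorem}[Global convergence]\label{thm:global}
Under Assumption \ref{ass:main}, the following statements hold for the continuum problem and every $n\ge1$.
\begin{enumerate}
\item[(i)] Every ACE sequence converges in the energy norm to a critical point $P$ of $E$.
\item[(ii)] There is a set $\mc N$ of density matrices such that the limit $P$ of every ACE sequence with $P^{(0)}\notin\mc N$ is stable. In that case $P$ is the Aufbau projector of $H[P]$, the spectral gap of $H[P]$ is at least $w_0$, and $P^{(k+1)}$ is the unique solution of \eqref{eq:ace} for all large $k$.
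\item[(iii)] The set $\mc N$ is meagre. If $P^{(0)}$ projects onto the span of $n$ orbitals drawn from any Gaussian measure with full support on $\cV^n$, then $P^{(0)}\notin\mc N$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (ii) and (iii) of Theorem \ref{thm:global} are the main result. The iteration may be multivalued and discontinuous, it has no step size that could be taken small, and we do not perturb $h$. We must nevertheless show that it cannot send a large set of initial guesses into the set attracted by the saddle points. Lin and Lindsey call their statement of this kind the \emph{egg on barn lemma}, and they prove it for generic matrices. Our substitute for genericity is that the normalization of the orbitals is curved in infinitely many directions. Rapidly oscillating variations of the orbitals detect this curvature and reach, at second order, the changes of $\uK$ that are missed at first order (Lemma \ref{lem:curv}).
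\end{remark}

\begin{remark}
The limit need not be a ground state, since every nondegenerate local minimizer attracts an open set. A stable point with a degenerate Hessian need not be a local minimizer. We count outer steps only, and we do not analyze a particular solver for the inner problem. The case $\Omega=\RR^3$ is not treated, although the constant in Theorem \ref{thm:size} does not depend on $\Omega$.
\end{remark}

\subsection{Applicability to discretized hybrid functionals}

Part (i) of Theorem \ref{thm:global} holds in every Galerkin discretization, with the same proof. The oscillation argument needs infinitely many dimensions. In a fixed finite basis we therefore use a generic $h$, as in \cite{LinLindsey2019}. In return, the Hartree energy may be replaced by any smooth function. This covers hybrid density functionals with a smooth semilocal part, with the fraction of exact exchange absorbed into $w$.

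\begin{theorem}[Discretized hybrid functionals]\label{thm:hybrid}
Fix $w$ as in Assumption \ref{ass:main} and a Galerkin space $\cV_N$. In both $E$ and $G$, replace the Hartree energy by a fixed smooth function of the density matrix. Then, for almost every Hermitian operator $h$ on $\cV_N$ and almost every $P^{(0)}$, every ACE sequence converges at a linear rate to a nondegenerate local minimizer of $E$.
\end{theorem}

\subsection{Related work}

The closest work is \cite{LinLindsey2019}. We take from it the inequality $0\preceq\uK\preceq K$ and the plan of the global argument: convergence to a fixed point, instability of the unwanted fixed points, and control of preimages. Hu, Jiang, Lin, Wen and Yuan \cite{HuEtAl2019} use compressed exchange operators in a regularized quasi-Newton method, and they prove convergence results for that method in finite dimensions. The splitting of the energy behind \eqref{eq:G} is that of the concave-convex procedure \cite{YuilleRangarajan2003}, with an additional term due to the compression.

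For uncompressed self-consistent field iterations, Canc\`es and Le Bris \cite{CancesLeBris2000} explained the oscillations of the Roothaan algorithm and analyzed level shifting. Levitt \cite{Levitt2012} used the \L ojasiewicz inequality to prove, in finite dimensions, convergence of gradient descent with a small step and of level shifting with a large shift. Ashida \cite{Ashida2022} proved that the even and the odd Roothaan iterates converge on $\RR^3$, assuming a uniform spectral gap along the sequence. Our proof of Theorem \ref{thm:global}(i) uses the same tool, in the form familiar from proximal methods \cite{AttouchBolte2009}. These works do not prove that the limit is stable. Local rates for damped iterations were obtained in \cite{CancesKemlinLevitt2021}. Cai and Lindsey \cite{CaiLindsey2025} studied complexity in the thermodynamic and complete basis set limits for the convex Hartree model, which has no exchange term.

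Almost sure avoidance of saddle points is known for many first-order methods whose iteration maps are local diffeomorphisms \cite{LeeEtAl2019}. Mu\c{s}at and Boumal \cite{MusatBoumal2025} obtain the required control of preimages for gradient descent with almost every step size. Neither a local diffeomorphism nor a free parameter is available in Theorem \ref{thm:global}.

\subsection{Outline of the paper}

Sections \ref{sec:hf} and \ref{sec:ace} fix the notation and describe the method. Theorems \ref{thm:size} and \ref{thm:local} are proved in Sections \ref{sec:descent} and \ref{sec:local}. Section \ref{sec:global} proves Theorems \ref{thm:global} and \ref{thm:hybrid}. It relies on Appendix \ref{app:thin}, which develops the notion of a small set that we use, and on Appendix \ref{app:egg}, which proves the nonlinear egg on barn lemma.

\section{Hartree-Fock equations}\label{sec:hf}

Assumption \ref{ass:main} is in force throughout. An element $V\in\cV^n$ is regarded both as an operator $\CC^n\to\cH$ and as a function whose values are $q\times n$ matrices. We write $U^\dagger V$ for the $n\times n$ matrix-valued function $\vr\mapsto U(\vr)^*V(\vr)$. Thus $U^*V=\int U^\dagger V$, and we put $\langle U,V\rangle=\Tr(U^*V)$. A \emph{frame} is a $V\in\cV^n$ with $V^*V=I$. The operator norm is $\norm{\cdot}$, and the Hilbert-Schmidt norm is $\norm{\cdot}_F$. The embeddings $\cV\subset L^4\subset\cH$ and $\cH\subset\cV^*=H^{-1}(\Omega;\CC^q)$ are continuous, and those of $\cV$ in $L^4$ and of $\cH$ in $\cV^*$ are compact. All derivatives are taken over the real field.

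Put $(w*f)(\vr)=\int w(\vr,\vr')f(\vr')\ud\vr'$. Since $\Omega$ is bounded, and by Hardy's inequality,
\begin{equation}\label{eq:hardy}
\sup_{\vr}\norm{w(\vr,\cdot)}_{L^2}<\infty,\qquad
\sup_{\vr}\norm{w(\vr,\cdot)v}_{L^2}\le2\norm{\nabla v}_{L^2}\quad(v\in\cV).
\end{equation}
Let $D$ be a finite sum of operators $uv^*$ with $u,v\in\cV$, and let $\rho_D(\vr)=\tr D(\vr,\vr)$. Define
\[
J[D]=w*\rho_D,\qquad K[D](\vr,\vr')=w(\vr,\vr')D(\vr,\vr'),\qquad X(D)=\Tr(D^*K[D])=\iint w\abs{D}^2 .
\]
Then $X(D)\ge w_0\norm{D}_F^2$. For $P=VV^*$, let $\Theta(P)=\norm{\nabla V}_{L^2}^2$. By \eqref{eq:hardy},
\begin{equation}\label{eq:JK}
\norm{J[P]}\le2\sqrt{n\Theta(P)},\qquad\norm{K[P]}_F\le2\sqrt{\Theta(P)}.
\end{equation}
So $H[P]$ is self-adjoint with compact resolvent. Since $\abs{P(\vr,\vr')}^2\le\rho_P(\vr)\rho_P(\vr')$, we also have
\begin{equation}\label{eq:coercive}
E(P)\ge\Tr(hP)\ge\tfrac14\Theta(P)-C.
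\end{equation}

The set $\cD$ of density matrices $VV^*$ is a separable real-analytic Hilbert manifold. The \emph{chart at $P=VV^*$} is defined on $T_P=\{\eta\in\cV^n:V^*\eta=0\}$ by
\[
V(\eta)=(V+\eta)(I+\eta^*\eta)^{-1/2},\qquad P(\eta)=V(\eta)V(\eta)^*.
\]
Its inverse is $Q\mapsto(1-P)QV(V^*QV)^{-1}$, so it is locally bi-Lipschitz for the energy norm. With $\hat\eta=\eta V^*+V\eta^*$, we have
\begin{equation}\label{eq:expand}
P(\eta)=P+\hat\eta+\eta\eta^*-V\eta^*\eta V^*+O(\norm{\eta}_{\cV}^3).
\end{equation}
Hence $P$ is a critical point of $E$ exactly when $\Ran P$ is invariant under $H[P]$. The Hessian at a critical point is
\begin{equation}\label{eq:hess}
\cE(\eta)=2\Tr(\eta^*H[P]\eta)-2\Tr(V^*H[P]V\eta^*\eta)+\Tr(J[\hat\eta]\hat\eta)-X(\hat\eta),
\end{equation}
and we set
\begin{equation}\label{eq:lstar}
\lambda_*=\inf_{0\ne\eta\in T_P}\frac{\cE(\eta)}{2\norm{\eta}_F^2}.
\end{equation}
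We use the same symbol for a quadratic form, its symmetric bilinear form, and the associated operator $T_P\to T_P^*$. By \eqref{eq:hardy}, the form $\cE(\eta)-2\Tr(\eta^*h\eta)$ is bounded by $C\norm{\eta}_F^2$. Therefore $\cE+c\norm{\cdot}_F^2$ is coercive on $T_P$ for large $c$. In particular, $\cE$ is Fredholm of index zero, and the infimum in \eqref{eq:lstar} is attained.

\section{Nested adaptive compression method}\label{sec:ace}

\subsection{Method description}

Let $Q=VV^*\in\cD$, and define
\begin{equation}\label{eq:Wm}
\varrho=V^\dagger V,\qquad W=w*\varrho,\qquad m=\int\varrho\,W .
\end{equation}
Here $\varrho$ and $W$ take values in the space $\mathbf H_n$ of Hermitian $n\times n$ matrices. The definition of $K$ gives
\[
(K[Q]V)(\vr)=V(\vr)W(\vr),\qquad V^*K[Q]V=m.
\]
The function $W$ is bounded, and
\begin{equation}\label{eq:Wpos}
W(\vr)\succeq w_0I,\qquad m\succeq w_0I.
\end{equation}
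The first inequality holds because $\varrho\succeq0$ and $\int\varrho=I$. For the second, note that $K[uu^*]\succeq0$ for every $u$, since $w$ is positive semidefinite. Hence a unit vector $v\in\Ran Q$ satisfies
\[
\langle v,K[Q]v\rangle\ge\langle v,K[vv^*]v\rangle=\iint w\,\abs{v(\vr)}^2\abs{v(\vr')}^2\ge w_0 .
\]
Thus \eqref{eq:compress} is always defined, and
\begin{equation}\label{eq:L}
\uK[Q]=L(V)L(V)^*,\qquad L(V)=VWm^{-1/2}.
\end{equation}
By \eqref{eq:hardy}, the formulas \eqref{eq:Wm} and \eqref{eq:L} define an analytic map $L(\cdot)$ from an $L^4$ neighborhood of any frame into $\cH^n$.

\begin{algorithm}[H]
\caption{The nested ACE method}
\begin{algorithmic}[1]
\STATE Choose a frame $V^{(0)}$, and put $P^{(0)}=V^{(0)}(V^{(0)})^*$.
\FOR{$k=0,1,2,\ldots$}
\STATE Compute $K[P^{(k)}]V^{(k)}$ and the factor $L(V^{(k)})$ of $\uK[P^{(k)}]$.
\STATE With this factor fixed, find $P^{(k+1)}=V^{(k+1)}(V^{(k+1)})^*\in\mf F(P^{(k)})$, for instance by solving \eqref{eq:ace}.
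\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $S[Q]=K[Q]-\uK[Q]$ for the part of the exchange operator that is discarded. If $\Pi$ is the orthogonal projector onto $K[Q]^{1/2}\Ran Q$, then $S[Q]=K[Q]^{1/2}(1-\Pi)K[Q]^{1/2}$. This gives the properties proved for matrices in \cite{LinLindsey2019}:
\begin{equation}\label{eq:S}
0\preceq S[Q]\preceq K[Q],\qquad S[Q]Q=0.
\end{equation}

\subsection{The inner problem}

\begin{lemma}\label{lem:inner}
For every $Q\in\cD$, the function $G(\cdot,Q)$ has a global minimizer on $\cD$, and every global minimizer belongs to $\mf F(Q)$. If $R$ is an Aufbau projector of $h+J[R]-\uK[Q]$, then $R$ is a global minimizer. It is the only one if this operator has a positive gap above its $n$th eigenvalue.
\end{lemma}

\begin{proof}
A minimizing sequence of frames is bounded in $\cV^n$, so a subsequence converges weakly in $\cV^n$ and strongly in $L^4$ to a frame. The term containing $h$ is weakly lower semicontinuous, and the other terms are continuous in $L^4$. This gives a minimizer. Any minimizer satisfies the conditions of Definition \ref{def:ace}. Finally, for $R'\in\cD$,
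\[
G(R',Q)-G(R,Q)=\Tr\big((h+J[R]-\uK[Q])(R'-R)\big)+\tfrac12\Tr\big(J[R'-R](R'-R)\big).
\]
The second term is nonnegative. If $R$ is an Aufbau projector, so is the first. If there is also a gap, the first term is positive unless $R'=R$.
\end{proof}

\section{Energy descent and the residual bound}\label{sec:descent}

An outer step makes two approximations: it freezes the exchange operator, and it compresses it. Both raise the energy. Indeed, expanding $X(R-Q)$ in \eqref{eq:G} gives
\begin{equation}\label{eq:major}
G(R,Q)=E(R)+d(R,Q),\qquad d(R,Q):=\tfrac12X(R-Q)+\Tr(S[Q]R).
\end{equation}
By \eqref{eq:S}, we have $d\ge0$ and $d(Q,Q)=0$. Hence $G(Q,Q)=E(Q)$, and we obtain the following lemma.

\begin{lemma}[Energy monotonicity]\label{lem:descent}
If $R\in\mf F(Q)$, then
\[
E(Q)-E(R)\ge d(R,Q)\ge\tfrac12w_0\norm{R-Q}_F^2 .
\]
\end{lemma}

The two terms of $d$ also control the two parts of the residual. The Hartree term does not enter the estimate, because the inner loop has already resolved it.

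\begin{lemma}\label{lem:res}
If $R\in\mf F(Q)$ and $\Theta=\max\{\Theta(R),\Theta(Q)\}$, then
\[
\norm{\res(R)}_1^2\le6\sqrt{n\Theta}\,\big(E(Q)-E(R)\big).
\]
\end{lemma}

\begin{proof}
Stationarity of $R$ means that $(1-R)(h+J[R]-\uK[Q])R=0$. Therefore
\[
\res(R)=-(1-R)\big(K[R-Q]+S[Q]\big)R .
\]
In the Galerkin case both identities are projected onto $\cV_N$, which does not increase the trace norm. It thus suffices to estimate $\Tr(Y^*K[R-Q])$ and $\Tr(Y^*S[Q]R)$ for all $Y=YR$ with $\norm{Y}\le1$.

Write $R=UU^*$. The kernel of $Y$ is $(YU)(\vr)U(\vr')^*$. Hardy's inequality in $\vr'$ gives $\iint w^2\abs{Y}^2\le4\Theta(R)$. Since $\norm{Y}_F\le\sqrt n$, it follows that
\[
\iint w\abs{Y}^2\le2\sqrt{n\Theta}.
\]
By \eqref{eq:S} and \eqref{eq:JK}, we also have
\[
\Tr(Y^*S[Q]Y)\le\norm{K[Q]}_F\norm{YY^*}_F\le2\sqrt{n\Theta}.
\]
Applying the Cauchy-Schwarz inequality to each of the two traces gives
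\[
\norm{\res(R)}_1^2\le2\sqrt{n\Theta}\,\Big(X(R-Q)^{1/2}+\Tr(S[Q]R)^{1/2}\Big)^2\le6\sqrt{n\Theta}\;d(R,Q).
\]
Lemma \ref{lem:descent} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
We use the stability of matter \cite{LiebThirring1975}, \cite[Chapter 7]{LiebSeiringer2010}. It states that the energy of $n$ fermions of a fixed mass with $q$ spin states, interacting by Coulomb forces with each other and with at most $n$ nuclei of charge at most $z$, is at least $-C_{z,q}n$. The nuclear repulsion is included, and the bound is uniform in the nuclear positions. Apply it with kinetic energy $-\frac14\Delta$ to the Slater determinant of $P$, extended by zero to $\RR^3$. This gives
\[
E(P)+E_{\rm nn}\ge\tfrac14\Theta(P)-C_{z,q}n .
\]
Put $c=e_0+C_{z,q}$. The energy is nonincreasing along the sequence, so $\Theta(P^{(k)})\le4cn$ for all $k$, and the total decrease of the energy is at most $cn$. Summing Lemma \ref{lem:res} over $k$ gives $\sum_{k\ge1}\norm{\res(P^{(k)})}_1^2\le12c^{3/2}n^2$.
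\end{proof}

\section{Local convergence analysis}\label{sec:local}

\subsection{Consistency}

The next lemma is the ``no unfilled shells'' argument of Bach, Lieb, Loss and Solovej \cite{BLLS1994}. We include the proof to show that stability is enough.

\begin{lemma}\label{lem:gap}
A stable critical point $P$ of $E$ is the Aufbau projector of both $H[P]$ and $H[P]+S[P]$. Both operators have a gap of at least $w_0$ above their $n$th eigenvalue.
\end{lemma}

\begin{proof}
Let $v=Vc$ be a unit eigenvector for the largest eigenvalue $\varepsilon$ of $H[P]$ on $\Ran P$. Let $u$ be a unit eigenvector for the smallest eigenvalue $\varepsilon'$ on the orthogonal complement. Take $\eta=uc^*$. Then $\hat\eta=aa^*-bb^*$, where $a=(u+v)/\sqrt2$ and $b=(u-v)/\sqrt2$ are orthonormal. Hence
\[
\Tr(J[\hat\eta]\hat\eta)-X(\hat\eta)=-\iint w\,\abs{a(\vr)\otimes b(\vr')-b(\vr)\otimes a(\vr')}^2\le-2w_0 .
\]
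By \eqref{eq:hess}, $0\le\cE(\eta)\le2(\varepsilon'-\varepsilon-w_0)$. This proves the claim for $H[P]$. By \eqref{eq:S}, adding $S[P]$ changes nothing on $\Ran P$ and can only raise the spectrum on the complement.
\end{proof}

\subsection{Linearization}

For $P\in\cD$, define a quadratic form on $T_P$ by
\[
\cM(\eta)=X(\hat\eta)+2\Tr(\eta^*S[P]\eta).
\]
We have $X(\hat\eta)\le4X(\eta V^*)=4\int\tr(\eta W\eta^*)$ and $\norm{W(\vr)}=\norm{Pw(\vr,\cdot)P}$. With $\beta$ as in Theorem \ref{thm:local}, it follows that
\begin{equation}\label{eq:Mbounds}
2w_0\norm{\eta}_F^2\le\cM(\eta)\le2\beta\norm{\eta}_F^2 .
\end{equation}
In the chart at $P$, put
\[
\Phi(x',x)=\partial_{x'}G(P(x'),P(x))\in T_P^*.
\]
Every step from $P(x)$ to $P(x')$ satisfies $\Phi(x',x)=0$.

\begin{lemma}\label{lem:lin}
For every $P\in\cD$, the second-order Taylor polynomial of $d(P(x'),P(x))$ at the origin is $\frac12\cM(x'-x)$. If $P$ is a critical point of $E$, then $\Phi(0,0)=0$ and
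\[
D\Phi(0,0)[x',x]=\cA x'-\cM x,\qquad\cA:=\cE+\cM .
\]
\end{lemma}

\begin{proof}
The function $d$ is nonnegative and vanishes on the diagonal. Its Hessian at the origin is therefore nonnegative and has the diagonal in its kernel, so it depends only on $x'-x$. To identify it, set $x=0$ and use \eqref{eq:expand} and $S[P]P=0$. The second statement follows from \eqref{eq:major}.
\end{proof}

\begin{lemma}\label{lem:branch}
Let $P$ be a stable critical point of $E$. Near the origin, the equation $\Phi(x',x)=0$ is equivalent to $x'=\mf H(x)$, where $\mf H$ is analytic, $\mf H(0)=0$, and $D\mf H(0)=\cA^{-1}\cM$. For $Q=P(x)$ close to $P$, the projector $R=P(\mf H(x))$ is the only element of $\cD$ that is an Aufbau projector of $h+J[R]-\uK[Q]$.
\end{lemma}

\begin{proof}
By \eqref{eq:Mbounds}, the form $\cE+c\cM$ is coercive for some $c\ge1$. Since $\cE\succeq0$, we have $c\cA\succeq\cE+c\cM$, so $\cA$ is coercive. The first statement follows from the implicit function theorem.

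As $x\to0$, the difference between $H'=h+J[R]-\uK[Q]$ and $H[P]+S[P]$ tends to zero in operator norm. By Lemma \ref{lem:gap}, the operator $H'$ then has a positive gap, and its Aufbau projector $R'$ tends to $P$ in norm. By stationarity, $R$ commutes with $H'$, and hence with $R'$. Commuting orthogonal projectors at distance less than one are equal, so $R=R'$. Uniqueness follows from Lemma \ref{lem:inner}.
\end{proof}

\subsection{Asymptotic convergence rate}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The form $\cA$ is an inner product that gives the topology of $T_P$. For this inner product, $\cA^{-1}\cM$ is self-adjoint and nonnegative. Its norm and its spectral radius are both equal to
\[
\gamma=\sup_{\eta\ne0}\frac{\cM(\eta)}{\cM(\eta)+\cE(\eta)}.
\]
By \eqref{eq:lstar} and \eqref{eq:Mbounds}, we have $\gamma\le\beta/(\beta+\lambda_*)<1$. On a small ball for the norm $\norm{\cdot}_{\cA}$, it follows that $\norm{\mf H(x)}_{\cA}\le(\gamma+\epsilon)\norm{x}_{\cA}$. We iterate this inequality and apply Lemma \ref{lem:branch}.
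\end{proof}

\section{Global convergence analysis}\label{sec:global}

By \eqref{eq:S}, every Aufbau solution of the Hartree-Fock equations is a fixed point of \eqref{eq:ace}, whether or not it is stable. So whenever an unstable solution exists, some initial guesses have to be excluded.

\subsection{Outline of the proof of global convergence}

We first show that every ACE sequence converges. We then show that the orbits trapped near an unstable critical point start in a small set. Finally, we show that preimages of small sets are small. The following notion of smallness is chosen so that the last step can be repeated any number of times.

\begin{definition}\label{def:thin}
A subset $\cS$ of a separable real Hilbert manifold is \emph{elementary} if for each $x\in\cS$ there is a smooth real function $f$, defined near $x$, such that $f(x)=0$,
\[
f(y)=o(\norm{y-x}^2)\quad\text{as }y\to x\text{ within }\cS,
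\]
and one of the following holds:
\begin{enumerate}
\item[(I)] $df(x)\ne0$;
\item[(II)] $df(x)=0$, and the Hessian $d^2f(x)$ has infinite rank.
\end{enumerate}
A set is \emph{thin} if it is a countable union of elementary sets.
\end{definition}

The norm may be taken in any chart. Subsets and countable unions of thin sets are thin.

\begin{lemma}\label{lem:thin}
\begin{enumerate}
\item[(a)] A thin subset of a separable Hilbert space is meagre, and it is null for every Gaussian measure with full support.
\item[(b)] The preimage of a thin set under a smooth submersion is thin.
\item[(c)] On a connected open subset of a separable Hilbert space, the zero set of an analytic function that is not identically zero is thin.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:thin}.
\end{proof}

\subsection{Global convergence to a critical point}

We use the \L ojasiewicz-Simon inequality in the following form \cite{FeehanMaridakis2020}. Let $g$ be analytic near a critical point $x_0$ in a real Hilbert space, and let its Hessian at $x_0$ be Fredholm of index zero. Then there are $C>0$ and $\theta\in[\frac12,1)$ such that $\abs{g(x)-g(x_0)}^\theta\le C\norm{dg(x)}$ near $x_0$.

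\begin{proposition}\label{prop:conv}
Every ACE sequence converges in $\cD$ to a critical point $P$ of $E$. At this point, $\cA\succeq0$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:descent} and \eqref{eq:coercive}, the energies decrease to a limit $E_\infty$, and the frames $V^{(k)}$ are bounded in $\cV^n$. Put $\mu_k=E(P^{(k)})-E_\infty$ and $\delta_k=\mu_k-\mu_{k+1}$. Lemmas \ref{lem:descent} and \ref{lem:res} give
\begin{equation}\label{eq:two}
\norm{P^{(k+1)}-P^{(k)}}_F\le C\sqrt{\delta_k},\qquad\norm{\res(P^{(k)})}_1\le C\sqrt{\delta_{k-1}}.
\end{equation}
For $k\ge1$, with $V=V^{(k)}$ and $Q=P^{(k)}$, we have
\[
hV=(K[Q]-J[Q])V+V(V^*H[Q]V)+\res(Q)V .
\]
The right side is bounded in $\cH^n$, uniformly in $k$. For large $c$, the operator $(h+c)^{-1}:\cH\to\cV$ is compact. Hence the sequence is precompact in $\cD$.

The derivative of $E$ along a curve through $Q$ with velocity $\dot Q$ is $2\re\Tr(\res(Q)^*\dot Q)$. By \eqref{eq:two}, the limit points are therefore critical points, and they have energy $E_\infty$. Cover the compact set of limit points by finitely many chart neighborhoods in which the \L ojasiewicz-Simon inequality holds. For some $\theta\in[\frac12,1)$ and all large $k$, we obtain
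\[
\mu_k^\theta\le C\sqrt{\delta_{k-1}}.
\]
If some $\mu_k$ vanishes, the sequence is eventually constant. Otherwise, concavity gives
\[
\mu_k^{1-\theta}-\mu_{k+1}^{1-\theta}\ge(1-\theta)\,\delta_k\,\mu_k^{-\theta}\ge c\,\delta_k/\sqrt{\delta_{k-1}},
\]
and consequently
\[
\sqrt{\delta_k}\le\tfrac12\sqrt{\delta_{k-1}}+C\big(\mu_k^{1-\theta}-\mu_{k+1}^{1-\theta}\big).
\]
Summation shows that $\sum_k\sqrt{\delta_k}<\infty$. By \eqref{eq:two}, the sequence is Cauchy in the Hilbert-Schmidt norm. Being precompact, it converges in $\cD$ to a point $P$.

For large $k$, write $P^{(k)}=P(x_k)$ in the chart at $P$. Definition \ref{def:ace} gives $\partial_{x'}\Phi(x_{k+1},x_k)\succeq0$. In the limit, $\cA\succeq0$.
\end{proof}

\subsection{Orbits trapped near a saddle point}

At an unstable critical point, the form $\cA$ may be singular. The iteration then need not be given by a map, even locally, so the usual center-stable manifold theorem does not apply. We argue directly in weighted sequence spaces, following the method of Irwin \cite{Irwin1980}.

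\begin{proposition}\label{prop:trap}
Let $P$ be an unstable critical point of $E$ at which $\cA\succeq0$. Then $P$ has an open neighborhood $\mc U$ such that the initial points of the ACE sequences contained in $\mc U$ form a thin set.
\end{proposition}

\begin{proof}
\emph{The linear problem.} By \eqref{eq:Mbounds} and the compactness of $\cV\subset\cH$, the form $\cE$ has discrete spectrum relative to $\cM$, with finitely many negative eigenvalues. There is at least one, since $P$ is unstable. They lie in $[-1,0)$, since $\cA\succeq0$. Let $T_u$ be the span of the corresponding eigenvectors, and let $T_s$ be its $\cM$-orthogonal complement in $T_P$. Denote the projections by $\pi_u$ and $\pi_s$. The forms $\cA$ and $\cM$ are block diagonal for this splitting.

On $T_s$ we have $\cE\succeq0$. So $\cA$ is coercive there, and $B_s=\cA^{-1}\cM$ has $\cA$-norm at most one. On $T_u$, the operator $B_u=\cM^{-1}\cA$ has $\cM$-norm $\vartheta<1$. Choose $a>1$ with $\vartheta a^3<1$.

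For $b\in\{a,a^2,a^3\}$, let $\ell_b$ be the space of sequences $z=(z_k)_{k\ge0}$ with $\norm{z}_b=\sup_kb^{-k}\norm{z_k}<\infty$. Given $\sigma\in T_s$ and $g\in\ell_b(T_P^*)$, the system
\[
\pi_sz_0=\sigma,\qquad\cA z_{k+1}-\cM z_k=g_k\quad(k\ge0)
\]
has exactly one solution in $\ell_b(T_P)$, namely
\[
\pi_sz_k=B_s^k\sigma+\sum_{j<k}B_s^{k-1-j}\cA^{-1}(g_j|_{T_s}),\qquad
\pi_uz_k=-\sum_{j\ge0}B_u^j\cM^{-1}(g_{k+j}|_{T_u}).
\]
It depends boundedly on $(\sigma,g)$, because $b>1$ and $\vartheta b<1$.

\emph{Comparison of two orbits.} Let $\mc U$ be the ball of radius $r$ in the chart at $P$. For a sequence $x=(x_k)$ in $\mc U$, define
\[
\mc L_xz=\Big(\pi_sz_0,\ \big(D\Phi(x_{k+1},x_k)[z_{k+1},z_k]\big)_{k\ge0}\Big).
\]
By Lemma \ref{lem:lin}, this differs by $O(r)$ from the operator just inverted. For small $r$, it is therefore an isomorphism $\ell_b(T_P)\to T_s\times\ell_b(T_P^*)$ for all three values of $b$, with uniformly bounded inverses. These inverses agree on their common domains. We also take $r$ so small that the first three derivatives of $\Phi$ are bounded on $\mc U\times\mc U$.

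Fix an ACE sequence $x$ in $\mc U$, and let $y$ be any other. Put $z=y-x$ and $\sigma=\pi_sz_0$. The sequence $z$ is bounded, so it lies in $\ell_a$. Since $\Phi$ vanishes along both sequences, Taylor's formula gives $\mc L_xz=(\sigma,g)$, where
\[
\norm{g_k}\le C\norm{(z_{k+1},z_k)}^2,\qquad g_k=\mc Q(z)_k+O\big(\norm{(z_{k+1},z_k)}^3\big).
\]
Here $\mc Q(z)_k$ is the quadratic map $-\frac12D^2\Phi(x_{k+1},x_k)$ evaluated at $(z_{k+1},z_k)$.

The first bound implies $\norm{g}_a\le Cr\norm{z}_a$. For small $r$, we conclude that $\norm{z}_a\le C\norm{\sigma}$. Define
\[
z'=\mc L_x^{-1}(\sigma,0)\in\ell_a,\qquad z''=\mc L_x^{-1}(0,\mc Q(z'))\in\ell_{a^2}.
\]
These are, respectively, a bounded linear and a bounded quadratic function of $\sigma$. The first bound now gives $\norm{g}_{a^2}\le C\norm{\sigma}^2$, and hence $\norm{z-z'}_{a^2}\le C\norm{\sigma}^2$. The second then gives $\norm{g-\mc Q(z')}_{a^3}\le C\norm{\sigma}^3$, and hence
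\[
\norm{z-z'-z''}_{a^3}\le C\norm{\sigma}^3 .
\]
At $k=0$, this reads
\[
\pi_u(y_0-x_0)=p\big(\pi_s(y_0-x_0)\big)+O(\norm{y_0-x_0}^3),
\]
where $p:T_s\to T_u$ is a continuous polynomial that depends only on $x$ and satisfies $p(0)=0$. Let $\varphi$ be a nonzero linear functional on $T_u$. The function
\[
f(y_0)=\varphi\big(\pi_u(y_0-x_0)-p(\pi_s(y_0-x_0))\big)
\]
is of type (I) at $x_0$. So the set of initial points is elementary.
\end{proof}

\subsection{Global convergence}\label{subsec:finish}

For $\cS\subset\cD$, let $\mf F^{-1}(\cS)=\{Q:\mf F(Q)\cap\cS\ne\emptyset\}$.

\begin{lemma}[Nonlinear egg on barn lemma]\label{lem:egg}
For the continuum problem under Assumption \ref{ass:main}, if $\cS\subset\cD$ is thin, then so is $\mf F^{-1}(\cS)$.
\end{lemma}

The proof occupies Appendix \ref{app:egg}.

\begin{proof}[Proof of Theorem \ref{thm:global}]
Part (i) is contained in Proposition \ref{prop:conv}. Since $\cD$ is second countable, countably many of the neighborhoods in Proposition \ref{prop:trap} cover all unstable critical points at which $\cA\succeq0$. Call them $\mc U_j$, and call the corresponding thin sets $\cS_j$. Define
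\[
\mc N=\bigcup_j\bigcup_{k\ge0}\mf F^{-k}(\cS_j).
\]
This set is thin by Lemma \ref{lem:egg}. If an ACE sequence has an unstable limit, then that limit lies in some $\mc U_j$, by Proposition \ref{prop:conv}. A tail of the sequence is then contained in $\mc U_j$, so $P^{(0)}\in\mc N$. The remaining claims in (ii) follow from Lemmas \ref{lem:gap} and \ref{lem:branch}.

Applying Lemma \ref{lem:thin}(a) in countably many charts shows that $\mc N$ is meagre. The set of $Z\in\cV^n$ with $\det Z^*Z=0$ is thin by Lemma \ref{lem:thin}(c). On its complement, the map $Z\mapsto Z(Z^*Z)^{-1}Z^*$ is a submersion onto $\cD$. So the preimage of $\mc N$ is thin, and therefore null for every Gaussian measure with full support.
\end{proof}

\subsection{The discretized problem}

\begin{proof}[Proof of Theorem \ref{thm:hybrid}]
Now $\cD$ is a compact connected Grassmannian, of real dimension $\nu$, say. The derivative of $\Tr(hP)$ at a given $P$ takes every value as $h$ varies. By the transversality theorem \cite[Section 2.3]{GuilleminPollack1974}, all critical points of $E$ are therefore nondegenerate for almost every $h$. There are then finitely many of them.

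Lemma \ref{lem:descent} and Lemma \ref{lem:lin} do not depend on the form of the Hartree energy. Thus $P^{(k+1)}-P^{(k)}\to0$, and every limit point $P$ satisfies $dE(P)=\partial_RG(P,P)=0$. Since these points are isolated, the sequence converges, and $\cA\succeq0$ at its limit as before. If the limit is stable, then the map $\mf H$ of Lemma \ref{lem:branch} exists as a smooth map and is a local contraction, as in the proof of Theorem \ref{thm:local}. The convergence is then linear. The proof of Proposition \ref{prop:trap} also applies unchanged, and thin sets are now Lebesgue null. By the argument of Section \ref{subsec:finish}, it remains to show that $\mf F^{-1}$ preserves null sets for almost every $h$.

Let $\Sigma\subset\cD\times\cD$ be the set where the mixed derivative $\partial_Q\partial_RG$ is singular. This derivative comes only from the analytic term $-\Tr(\uK[Q]R)$, so $\Sigma$ does not depend on $h$. On the diagonal it equals $-\cM$, which is invertible. By analyticity, $\Sigma$ is null.

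The set $\Gamma=\{(h,R,Q):\partial_RG(R,Q)=0\}$ is a smooth bundle of affine spaces over $\cD\times\cD$, of total dimension $N^2+\nu$. The part of $\Gamma$ over $\Sigma$ is null in $\Gamma$. The projection $(h,R,Q)\mapsto(h,Q)$ is a smooth map between manifolds of equal dimension, so the image of this part is null. By Fubini's theorem, for almost every $h$ there is a null set $\mc Z_h\subset\cD$ such that $(R,Q)\notin\Sigma$ whenever $Q\notin\mc Z_h$ and $R\in\mf F(Q)$.

Fix such an $h$. By the implicit function theorem, the solutions of $\partial_RG=0$ outside $\Sigma$ lie on countably many smooth local graphs $Q=\tau_j(R)$. Hence $\mf F^{-1}(\cS)\subset\mc Z_h\cup\bigcup_j\tau_j(\cS)$, which is null whenever $\cS$ is.
\end{proof}

\appendix

\section{Thin sets}\label{app:thin}

Part (a) of Lemma \ref{lem:thin} is a version of a standard argument for Gaussian null sets; compare \cite{Phelps1978}.

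\begin{proof}[Proof of Lemma \ref{lem:thin}]
(a) Let $\cS$ be elementary. The Cameron-Martin space of a Gaussian measure with full support is dense, and translations by its elements preserve null sets \cite{Bogachev1998}. Choose a countable set of nonzero vectors $e$ in it that is dense in the whole space. For $j\ge1$, consider the open sets
\[
\mc K_{e,j}=\{te':0<\abs t<1/j,\ \norm{e'-e}<1/j\}.
\]
Let $x\in\cS$, with $f$ as in Definition \ref{def:thin}. There is an $e$ such that $df(x)e\ne0$ in case (I), or $d^2f(x)(e,e)\ne0$ in case (II). For large $j$, we then have $\abs{f(x+v)}\ge c\norm v^2>0$ on $\mc K_{e,j}$. After enlarging $j$ again, $x+\mc K_{e,j}$ does not meet $\cS$.

Let $\cS_{e,j}$ be the closure of the set of $x\in\cS$ with this last property. These sets cover $\cS$. Since $\mc K_{e,j}$ is open, it contains no difference of two points of $\cS_{e,j}$. The translates $\cS_{e,j}+te$, for $0<t<1/j$, are therefore pairwise disjoint. It follows that $\cS_{e,j}$ has empty interior. It also has measure zero, since otherwise there would be uncountably many disjoint sets of positive measure.

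(b) Let $\phi$ be the submersion. It is locally Lipschitz, so $f\circ\phi$ satisfies the required estimate on the preimage. Since $D\phi$ is onto, $f\circ\phi$ has the same type as $f$.

(c) Let $g$ be the function, and let $\partial^\alpha$ denote derivatives along a countable orthonormal basis. At each zero of $g$, some $\partial^\alpha g$ is nonzero, by analyticity and connectedness. Taking one of lowest order shows that the zero lies in a set $\{\partial^{\alpha'}g=0,\ d\partial^{\alpha'}g\ne0\}$. There are countably many such sets, and each is elementary.
\end{proof}

We also need a substitute for Sard's theorem.

\begin{lemma}[Analytic sections]\label{lem:section}
Let $\mc X$ be a separable Hilbert space, and let $g$ be a real-analytic function on an open subset of $\RR^\nu\times\mc X$. There is a thin set $\mc Z\subset\mc X$ with the following property. If $g(s,x)=0$ and $x\notin\mc Z$, then there is an analytic map $\sigma$, defined near $x$, with $\sigma(x)=s$ and $g(\sigma(x'),x')=0$ for all $x'$ near $x$.
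\end{lemma}

\begin{proof}
We use induction on $\nu$. By taking a countable cover, we may assume that the domain is a product of two balls. If $g\equiv0$, take $\sigma$ constant. Otherwise, choose $s_0$ with $g(s_0,\cdot)\not\equiv0$, and let $\mc Z_0$ be the zero set of this function. It is thin by Lemma \ref{lem:thin}(c). For $\nu=0$, this finishes the proof.

Let $\nu\ge1$, and suppose that $g(s,x)=0$ and $x\notin\mc Z_0$. Then $g(\cdot,x)\not\equiv0$, so there are $\alpha$ and $i$ such that
\[
\partial_s^\alpha g(s,x)=0,\qquad\partial_{s_i}\partial_s^\alpha g(s,x)\ne0 .
\]
By the implicit function theorem, the points satisfying these conditions for some $\alpha$ and $i$ lie on countably many analytic graphs $s_i=\phi(s',x)$, over open subsets of $\RR^{\nu-1}\times\mc X$. Apply the induction hypothesis to the restriction of $g$ to each graph. Let $\mc Z$ be the union of $\mc Z_0$ and the resulting thin sets.
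\end{proof}

\section{Proof of the nonlinear egg on barn lemma}\label{app:egg}

We split an outer step into the compression $Q\mapsto\uK[Q]$ and the solution of the inner problem. The space between these two operations is given a weak norm, for which the inner problem is still analytic.

Let $\mc C$ be the set of forms $C=LL^*$, where $L\in(\cV^*)^n$ has linearly independent components. The form determines $L$ up to right multiplication by a unitary matrix. Given $L_0$, choose $Y\in\cV^n$ with $Y^*L_0=I$. By the polar decomposition, each $L$ near $L_0$ is equivalent to a unique element of the slice $\{L:Y^*L\in\mathbf H_n,\ Y^*L\succ0\}$, and this element depends analytically on $L$. These slices make $\mc C$ a separable analytic Hilbert manifold, and $L\mapsto LL^*$ is an analytic submersion.

By \eqref{eq:L}, the compression is an analytic map
\[
\mf K:\cD\to\mc C,\qquad\mf K(Q)=\uK[Q].
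\]
For $C=LL^*\in\mc C$ and $R=UU^*\in\cD$, put
\[
G_C(R)=\Tr(hR)+\tfrac12\Tr(J[R]R)-\norm{U^*L}_F^2 .
\]
This function is jointly analytic in $(R,C)$. Moreover, $G(\cdot,Q)$ and $G_{\mf K(Q)}$ differ by a constant. Lemma \ref{lem:egg} is therefore a consequence of the next two propositions.

\begin{proposition}\label{prop:innerthin}
If $\cS\subset\cD$ is thin, then so is the set of $C\in\mc C$ for which $G_C$ has a stable critical point in $\cS$.
\end{proposition}

\begin{proposition}\label{prop:compthin}
If $\cS\subset\mc C$ is thin, then so is $\mf K^{-1}(\cS)$.
\end{proposition}

\subsection{The inner problem}

\begin{proof}[Proof of Proposition \ref{prop:innerthin}]
Call $(R,C)$ a \emph{critical pair} if $R=UU^*$ is a critical point of $G_C$. Its \emph{rank} is the rank of the $n\times n$ matrix $U^*CU$.

\emph{Step 1: outside a thin set, critical pairs lie on analytic branches.} The Hessian of $G_C$ at a critical point is a coercive form plus a compact one, as in Section \ref{sec:hf}. Indeed, $C$ contributes only a finite-rank term and a term bounded in $L^2$. So the Hessian is Fredholm, and the Lyapunov-Schmidt reduction applies. Near a given critical pair, it gives an analytic family $R(s,C)$, with $s$ in a finite-dimensional space, such that the critical pairs are exactly the pairs $(R(s,C),C)$ satisfying finitely many analytic equations in $(s,C)$.

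For $0\le p\le n$, the condition that the rank be at most $p$ adds finitely many analytic equations, namely the vanishing of minors. Apply Lemma \ref{lem:section} to the sum of the squared moduli of all these equations. Countably many such neighborhoods cover all critical pairs. We obtain a thin set $\mc Z\subset\mc C$ with the following property. Every critical pair $(R,C)$ of rank $p$ with $C\notin\mc Z$ lies on an analytic branch $C'\mapsto R(C')$, defined on a full neighborhood of $C$, that consists of critical pairs of rank at most $p$.

\emph{Step 2: stability forces full rank.} Fix such a pair, with $C=LL^*$, and suppose that $R$ is stable. Let $\mc B\succeq0$ be the Hessian of $G_C$ at $R$. Work in the chart at $R=UU^*$, and regard the branch as a function of $L$. For $\dot L\in(\cV^*)^n$, let $y\in T_R$ be the derivative of the branch in the direction $\dot L$. Differentiating the stationarity condition gives
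\begin{equation}\label{eq:response}
\mc B(y,\eta)=2\re\langle\dot L,\ \eta U^*L+U\eta^*L\rangle\qquad(\eta\in T_R).
\end{equation}
The matrix $Z=U^*L$ has rank $p$, since $ZZ^*=U^*CU$. Its derivative along the branch is
\[
\dot Z=y^*L+U^*\dot L .
\]

Suppose that $p<n$. Choose unit vectors $a,c\in\CC^n$ with $a^*Z=0$ and $Zc=0$. The rank does not exceed $p$ along the branch, so the Schur complement of the invertible $p\times p$ block of $Z$ vanishes identically. (For $p=0$, this means that $Z$ itself vanishes.) Differentiating gives $a^*\dot Zc=0$. With the choice $\dot L=Uac^*$, this becomes
\[
a^*y^*Lc=-1 .
\]
Now take $\eta=y$ in \eqref{eq:response}, and use $U^*y=0$. We find
\[
\mc B(y,y)=2\re(a^*y^*Lc)=-2,
\]
which contradicts stability. Hence $Z$ is invertible.

\emph{Step 3: the branch is a submersion.} Every functional on $T_R$ has the form $\re\langle\Xi,\cdot\rangle$, with $\Xi\in(\cV^*)^n$ and $U^*\Xi=0$. For $\dot L=\frac12\Xi(Z^*)^{-1}$, the right side of \eqref{eq:response} is exactly this functional. So $\mc B$ is onto. Being symmetric, it is invertible. It follows that $\dot L\mapsto y$ is onto as well.

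By the implicit function theorem, all critical pairs near $(R,C)$ lie on this branch. After shrinking its domain, the branch is a submersion. By second countability, countably many such branches $R_j(\cdot)$ contain all stable critical pairs with $C\notin\mc Z$. The set in the proposition is then contained in $\mc Z\cup\bigcup_jR_j^{-1}(\cS)$, which is thin by Lemma \ref{lem:thin}(b).
\end{proof}

\subsection{The compression}

Lemma \ref{lem:thin}(b) does not apply to $\mf K$. Its derivative is compact and need not have dense range, so the pullback of a function of type (I) may have a critical point. The next lemma shows that such a critical point is always of type (II).

\begin{lemma}[Curvature of the compression]\label{lem:curv}
Let $Q\in\cD$ and $C=\mf K(Q)$.
\begin{enumerate}
\item[(a)] The closure of the range of $D\mf K(Q)$ has finite codimension.
\item[(b)] Let $f$ be smooth near $C$, with $df(C)\ne0$ and $d(f\circ\mf K)(Q)=0$. Then the Hessian of $f\circ\mf K$ at $Q$ has infinite rank.
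\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q=VV^*$, and let $\varrho$, $W$, $m$ be as in \eqref{eq:Wm}. We write \eqref{eq:L} as
\[
L(V)=V\,B(\varrho),\qquad B(\varrho)=Wm^{-1/2}.
\]
The map $B$ is analytic from a neighborhood of $\varrho$ in $L^2(\Omega;\mathbf H_n)$ into $L^\infty$. Below, $B$ and $DB$ are evaluated at $\varrho$. By \eqref{eq:Wpos}, the matrix $B(\vr)$ has a uniformly bounded inverse.

For $\mu\in L^2(\Omega;\mathbf H_n)$, define
\[
b=\int\mu,\qquad\tilde\mu=\mu-\tfrac12(b\varrho+\varrho b),\qquad\mc T\mu=-\tfrac12VbB+V\,DB[\tilde\mu].
\]
Then $\mc T$ is a bounded real-linear map into $\cH^n$.

\emph{Step 1: first-order variations.} Given $\xi\in\cV^n$, put
\[
\mu_\xi=\xi^\dagger V+V^\dagger\xi,\qquad b=\int\mu_\xi,\qquad\eta=\xi-\tfrac12Vb .
\]
Then $\eta^\dagger V+V^\dagger\eta=\tilde\mu_\xi$, and this function has integral zero. So $\eta$ is tangent to the manifold of frames at $V$, and
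\[
DL(V)\eta=\xi B+\mc T\mu_\xi .
\]
A covector at $C$ lifts under $L\mapsto LL^*$ to a functional $\re\langle\ell,\cdot\rangle$ on $(\cV^*)^n$, with $\ell\in\cV^n$. This lifting is injective. If the covector annihilates the range of $D\mf K(Q)$, then
\begin{equation}\label{eq:first}
\re\langle\ell,\ \xi B+\mc T\mu_\xi\rangle=0\qquad\text{for all }\xi\in\cV^n .
\end{equation}

\emph{Step 2: proof of (a).} The derivatives of $W$ and $m$ in the direction $\tilde\mu$ are $w*\tilde\mu$ and
\[
\int\big((w*\tilde\mu)\varrho+\varrho(w*\tilde\mu)\big).
\]
Thus $\mc T\mu$ depends on $\mu$ only through $\int\mu$ and $w*\mu$. By the second bound in \eqref{eq:hardy}, the map $\xi\mapsto\mc T\mu_\xi$ extends to a bounded operator on $\cH^n$.

If $\xi_j\to0$ weakly in $\cH^n$, then $\int\mu_{\xi_j}\to0$, and the same bound shows that $w*\mu_{\xi_j}\to0$ pointwise and boundedly. By dominated convergence, $\mc T\mu_{\xi_j}\to0$ in $\cH^n$. So the extension is compact. Since $\xi\mapsto\xi B$ is invertible on $\cH^n$, the operator $\xi\mapsto\xi B+\mc T\mu_\xi$ is Fredholm. Hence the solutions $\ell$ of \eqref{eq:first} form a finite-dimensional space. This proves (a).

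\emph{Step 3: oscillating second-order variations.} Let $f$ be as in (b), and put $\tilde f(L)=f(LL^*)$. Its differential at $L(V)$ is $\re\langle\ell,\cdot\rangle$, where $\ell\ne0$ satisfies \eqref{eq:first}. Let $\mc Q$ be the Hessian at the origin of $\eta\mapsto\tilde f(L(V(\eta)))$ on $T_Q$. This is the Hessian in (b). It is bounded for the $L^4$ norm, because $L(\cdot)$ is analytic on an $L^4$ neighborhood of $V$.

Fix $\chi\in C_c^\infty(\Omega;\CC^{q\times n})$. Let $r_1$ be the first coordinate of $\vr$, and put
\[
\eta_j=(1-Q)\big(\sqrt2\cos(jr_1)\chi\big)\in T_Q,\qquad\mu=\chi^\dagger\chi .
\]
We claim that
\begin{equation}\label{eq:second}
\tfrac12\mc Q(\eta_j,\eta_j)\longrightarrow\re\langle\ell,\mc T\mu\rangle\qquad(j\to\infty).
\end{equation}
The part removed by $1-Q$ tends to zero in $\cV^n$. By the Riemann-Lebesgue lemma, $\eta_j\to0$ weakly in $L^4$ and $\eta_j^\dagger\eta_j\to\mu$ weakly in $L^2$. In particular, $b_j:=\eta_j^*\eta_j\to b:=\int\mu$.

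For each fixed $j$, consider the curve of frames
\[
V(t\eta_j)=V+t\eta_j-\tfrac12t^2Vb_j+O(t^3).
\]
We mark the coefficients of $t$ and $t^2$ along this curve by one and two primes. Then, weakly in $L^2$,
\[
\varrho_j'=\eta_j^\dagger V+V^\dagger\eta_j\to0,\qquad
\varrho_j''=\eta_j^\dagger\eta_j-\tfrac12(b_j\varrho+\varrho b_j)\to\tilde\mu .
\]
By the first bound in \eqref{eq:hardy}, we have $W_j'\to0$ and $W_j''\to w*\tilde\mu$, pointwise and boundedly. Consequently $m_j'\to0$, and
\[
m_j''=\int\big(\varrho_j''W+\varrho W_j''+\varrho_j'W_j'\big)\longrightarrow\int\big(\tilde\mu W+\varrho\,(w*\tilde\mu)\big),
\]
which is the derivative of $m$ in the direction $\tilde\mu$. It follows that $B_j'\to0$ and $B_j''\to DB[\tilde\mu]$, pointwise and boundedly, and therefore in $L^4$. We conclude that
\begin{align*}
L_j'&=\eta_jB+VB_j'\longrightarrow0&&\text{weakly in }\cH^n,\\
L_j''&=-\tfrac12Vb_jB+\eta_jB_j'+VB_j''\longrightarrow\mc T\mu&&\text{strongly in }\cH^n .
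\end{align*}
The embedding $\cH\subset\cV^*$ is compact, so $L_j'\to0$ strongly in $(\cV^*)^n$. This is the reason for giving $\mc C$ the weak norm. Since $\tilde f$ is smooth for that norm,
\[
\tfrac12\mc Q(\eta_j,\eta_j)=\re\langle\ell,L_j''\rangle+\tfrac12d^2\tilde f(L_j',L_j')\longrightarrow\re\langle\ell,\mc T\mu\rangle .
\]
This proves \eqref{eq:second}.

\emph{Step 4: proof of (b).} Suppose that $\mc Q$ has finite rank. Then there are finitely many $\zeta_i\in T_Q$ such that $\mc Q(\eta,\eta)=\sum_i\pm\mc Q(\eta,\zeta_i)^2$. Each functional $\mc Q(\cdot,\zeta_i)$ is continuous for the $L^4$ norm, so $\mc Q(\eta_j,\eta_j)\to0$. By \eqref{eq:second},
\[
\re\langle\ell,\mc T\mu\rangle=0\qquad\text{whenever }\mu=\chi^\dagger\chi .
\]
These functions $\mu$ include $\phi^2cc^*$ for all real $\phi\in C_c^\infty(\Omega)$ and all $c\in\CC^n$. By polarization, their real span is dense in $L^2(\Omega;\mathbf H_n)$. So the identity holds for every $\mu$ in this space, and in particular for every $\mu_\xi$.

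Equation \eqref{eq:first} now reduces to $\re\langle\ell,\xi B\rangle=0$ for all $\xi\in\cV^n$. Since $B(\vr)$ is invertible, this forces $\ell=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compthin}]
We may assume that $\cS$ is elementary. Let $Q\in\mf K^{-1}(\cS)$, and let $f$ be the function given by Definition \ref{def:thin} at $\mf K(Q)$. Since $\mf K$ is locally Lipschitz, $f\circ\mf K$ satisfies the required estimate on $\mf K^{-1}(\cS)$.

If $f$ is of type (I), then $f\circ\mf K$ is of type (I) or (II), by Lemma \ref{lem:curv}(b). If $f$ is of type (II), then $d(f\circ\mf K)(Q)=0$, and the Hessian of $f\circ\mf K$ is the pullback of $d^2f$ by $D\mf K(Q)$. If this pullback had finite rank, then $d^2f$ would have finite rank on the closure of the range of $D\mf K(Q)$. That closure has finite codimension by Lemma \ref{lem:curv}(a), so $d^2f$ itself would have finite rank. Hence $f\circ\mf K$ is of type (II).

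In both cases $f\circ\mf K$ meets the conditions of Definition \ref{def:thin} at $Q$. So $\mf K^{-1}(\cS)$ is elementary.
\end{proof}

\end{document}
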